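\documentclass{article}
\usepackage{amsmath,amssymb,mathrsfs,booktabs}
\usepackage[round]{natbib}
\newcommand{\e}{\mathbf{e}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\diag}{\operatorname{diag}}
\newcommand{\col}{\operatorname{col}}
\newcommand{\re}{\operatorname{Re}}
\newcommand{\eop}{\hfill$\square$}

\title{Optimal Weights in a Fuzzy Lyapunov--Krasovskii Functional for
$H_\infty$ Filtering, and the Worst-Case Cost of Affine and Polynomial Weights}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Fuzzy $H_\infty$ filters for time-delay systems are often analyzed with a
functional whose leading matrix is constant and whose two integral terms carry
membership-dependent weights. We determine how far this approach can go when
the memberships vary arbitrarily. Among all continuous functions of the
membership values, an arithmetic mean is an optimal weight for the single
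integral, and a harmonic mean for the double integral. Let $\kappa$ be the
smaller of the number of plant rules and the order of the error system. For any
positive bound on the delay rate, the customary affine weights lose a
worst-case factor of exactly $(1+\sqrt\kappa)/2$ in the certified delay.
Polynomial weights of degree $k$ lose a worst-case factor $L_k$ with
$L_k^2-1=\Theta(\kappa/(k+1)^2)$ for $\kappa\ge2$. We also construct plants of
arbitrarily large order $n$ on which harmonic weights certify delays up to
nearly one, while every functional on the delay window that is quadratic in the
state and of degree $k$ in the memberships certifies only
$O((k+1)^2/\sqrt n)$. Finally, an example shows that a criterion of Ma et al.,
which freezes the weights at the current time, accepts an unstable plant.
\end{abstract}

\section{Introduction}

Delays can destabilize a system, so a filter for a T-S fuzzy plant with delay
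must come with a range of delays on which its performance is guaranteed. This
range is usually obtained from a Lyapunov--Krasovskii functional, and much work
has gone into enlarging it. \citet{Lin2008} designed $H_\infty$ filters with a
functional whose matrices are constant. \citet{Lin2007}, \citet{Wu2007} and
\citet{Zhang2009} let the matrices depend on the membership functions.
\citet{Ma2022} combined this idea with mismatched premises and the integral
inequality of \citet{Zeng2015}. They keep the leading matrix constant, so that
no bound on the membership rates is needed, and place affine fuzzy weights
inside the two integrals.

However, the benefit of such weights is judged on numerical examples, which do
not show how much remains to be gained. The general results that we know of do
not answer this question either. Strictly feasible parameter-dependent LMIs on
compact sets have polynomial solutions \citep{Bliman2004,Oliveira2007}, but
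these theorems do not bound the loss at a given degree. With constant weights,
a tighter integral inequality may bring nothing unless the functional is
augmented \citep{Zhang2017}. Augmentation by Legendre moments
\citep{Seuret2015} is asymptotically exact for one linear system with constant
delay \citep{Bajodek2022}. The closest quantitative results concern the joint
spectral radius of $p$ matrices of order $d$, which a common quadratic function
estimates within a factor $\sqrt{\min\{d,p\}}$
\citep{Ando1998,Blondel2005a,Blondel2005b}.

In this paper we answer the question for memberships that may vary arbitrarily.
Theorem~1 gives a necessary and sufficient condition for a functional of the
above form to certify a given delay bound. It shows that the weight in the
double integral should be a harmonic mean of the rule matrices. Theorems~2
and~3 measure the delay lost by other choices of this weight. Let $\kappa\ge2$
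be the smaller of the number of plant rules and the order of the error system.
When the bound on the delay rate is positive, the worst-case factor is exactly
$\sqrt\kappa$ for a constant weight and exactly $(1+\sqrt\kappa)/2$ for an
affine one. To guarantee a factor $1+\delta\le2$, a degree $k$ with $k+1$ of
order $\sqrt{\kappa/\delta}$ is necessary and sufficient. We know of no earlier
bound of this kind for nonconstant weights.

Moreover, augmentation cannot replace the harmonic weight. In Theorem~4, a
finite set of LMIs beats by an unbounded factor every functional on the delay
window that is quadratic in the state and of fixed degree in the memberships.
This class includes augmented and delay-partitioned functionals, whatever
integral inequality is applied to them.

Several ingredients are borrowed. \citet{Guerra2004} used inverses of fuzzy
sums as Lyapunov matrices in discrete time. The squared norm in Lemma~2 is the
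composite quadratic function of \citet{Hu2003}, and its dual description is in
\citet{Goebel2006}. The upper bound for a constant weight follows the argument
for the joint spectral radius. The polynomials in Lemma~4 come from the
classical Chebyshev and Fej\'er constructions.

Section~2 states the problem and Section~3 proves the theorems. Section~4 gives
two examples, the first of which shows that the LMIs of \citet{Ma2022} do not
imply stability. For this reason we compare with the best valid criterion that
their functional can give. Section~5 concludes.

\section{Preliminaries}

We write $|v|_P^2=v^TPv$ and $\mathrm{Sym}\{X\}=X+X^T$. Coordinate vectors are
denoted by $\e_i$, and $\Delta_p$ is the simplex with vertices
$\e_1,\dots,\e_p$. The plant has order $n$ and $p$ rules.

\subsubsection*{Plant Rule $i$}
With $x_\tau=x(t-\tau(t))$, the consequent of rule $i$ is
\begin{equation}\label{plant}
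\dot x=A_ix+A_{\tau i}x_\tau+B_iw,\quad
y=C_ix+C_{\tau i}x_\tau+D_iw,\quad
z=E_ix+E_{\tau i}x_\tau .
\end{equation}
The delay is continuously differentiable and, for given $h>0$ and $\rho\ge0$,
\begin{equation}\label{delay}
0\le\tau(t)<h,\qquad \dot\tau(t)\le\rho .
\end{equation}

\subsubsection*{Filter Rule $j$}
The filter has any order $n_f\ge0$ and $c$ rules, with consequents
\[
\dot x_f=A_{fj}x_f+B_{fj}y,\qquad z_f=C_{fj}x_f .
\]

The plant rules are blended by $\phi(t)\in\Delta_p$ and the filter rules by
$\nu(t)\in\Delta_c$. As in Theorem~1 of \citet{Ma2022}, the premises are
mismatched and no information about the memberships is used. Thus $\phi$ and
$\nu$ are arbitrary continuous functions of time. Put
\[
\zeta=\col(x,x_f),\quad \xi=\col(\zeta,\zeta_\tau,w),\quad
\Pi\xi=\zeta-\zeta_\tau,\quad d=n+n_f,\quad \kappa=\min\{d,p\}.
\]
The error system is $\dot\zeta=\Gamma\xi$, $z-z_f=\Lambda\xi$, where
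$(\Gamma,\Lambda)=\sum_{i,j}\phi_i\nu_j(\Gamma_{ij},\Lambda_{ij})$ and
\begin{align*}
\Gamma_{ij}&=\begin{bmatrix}A_i&0&A_{\tau i}&0&B_i\\
B_{fj}C_i&A_{fj}&B_{fj}C_{\tau i}&0&B_{fj}D_i\end{bmatrix},\\
\Lambda_{ij}&=\begin{bmatrix}E_i&-C_{fj}&E_{\tau i}&0&0\end{bmatrix}.
\end{align*}

Let $M>0$, and let the \emph{weights} $N(\cdot)\ge0$ and $O(\cdot)>0$ be
continuous symmetric matrix functions on $\Delta_p$. The functional is
\begin{equation}\label{V}
V=|\zeta(t)|_M^2+\int_{t-\tau(t)}^t|\zeta(s)|^2_{N(\phi(s))}ds
+\frac1h\int_{-h}^0\int_{t+\theta}^t|\dot\zeta(s)|^2_{O(\phi(s))}ds\,d\theta .
\end{equation}
Up to the normalization $1/h$, the functional of \citet{Ma2022} is the case of
affine $N$ and $O$. The quantity $\dot V+|z-z_f|^2-\gamma^2|w|^2$ equals
$\Psi-J$, where
\begin{align*}
\Psi&=2\zeta^TM\Gamma\xi+|\zeta|^2_{N(\phi(t))}
-(1-\dot\tau)|\zeta_\tau|^2_{N(\phi(t-\tau))}\\
&\quad+|\Gamma\xi|^2_{O(\phi(t))}+|\Lambda\xi|^2-\gamma^2|w|^2,\\
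J&=\frac1h\int_{t-h}^t|\dot\zeta(s)|^2_{O(\phi(s))}ds .
\end{align*}

\subsubsection*{Optimal weight problem}
Fix the plant, the filter, $\rho$ and $\gamma>0$. We say that $(M,N,O)$
\emph{certifies} $h$ if there is $\eta>0$ such that
\begin{equation}\label{cert}
\Psi-J\le-\eta|\xi|^2
\end{equation}
for all memberships, all delays satisfying \eqref{delay}, all values $w(t)$ and
all histories $\zeta\in H^1[t-h,t]$. This is what is proved when $J$ is bounded
by an integral inequality and a strict LMI is imposed. It implies asymptotic
stability and the $H_\infty$ level $\gamma$ in the usual way.

Let $h_*$ be the supremum of the certified $h$. Let $h_k$ be the supremum when
$N$ is affine and $O$ is a polynomial of degree at most $k$, with
$\sup\emptyset=0$. Thus $h_1$ is the limit of the functional of
\citet{Ma2022}. The problem is to characterize $h_*$ and to find how large
$h_*/h_k$ can be.

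We use two classical facts.

\subsubsection*{Lemma 1}
(a) \citep{John1948} For every norm $\|\cdot\|_*$ on $\mathbb R^d$ there is
$G>0$ with $|\omega|_G^2\le\|\omega\|_*^2\le d\,|\omega|_G^2$ for all $\omega$.

\noindent(b) (Markov; see \citealp{Rivlin1990}) If a polynomial $q$ of degree
at most $k+1$ satisfies $0\le q\le1$ on $[0,1]$, then $|q'|\le(k+1)^2$ there.
In particular, if $\deg f\le k$ and $0\le\theta f(\theta)\le1$ on $[0,1]$, then
$f\le(k+1)^2$ on $[0,1]$.

\section{Main Results}

We first find the best weights. Given $M>0$, $N_i\ge0$ and $O_i>0$, put
\[
Q(\phi)=\sum_{r=1}^p\phi_rO_r^{-1},\qquad
\|\omega\|_*^2=\max_r\omega^TO_r^{-1}\omega ,
\]
and let $\|\cdot\|$ be the norm dual to $\|\cdot\|_*$. For $1\le i,l\le p$ and
$1\le j\le c$, define the symmetric matrix $\Phi_{ijl}$ by
\[
\xi^T\Phi_{ijl}\xi=2\zeta^TM\Gamma_{ij}\xi+|\zeta|^2_{N_i}
-(1-\rho)|\zeta_\tau|^2_{N_l}+|\Gamma_{ij}\xi|^2_{O_i}
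+|\Lambda_{ij}\xi|^2-\gamma^2|w|^2 .
\]
The basic condition is
\begin{equation}\label{exact}
\xi^T\Phi_{ijl}\xi<h^{-2}\|\Pi\xi\|^2\qquad
\text{for all }\xi\ne0\text{ and all }i,j,l .
\end{equation}

\subsubsection*{Lemma 2}
For every $v$, $\|v\|^2=\min_{\lambda\in\Delta_p}v^TQ(\lambda)^{-1}v$.

\subsubsection*{Proof}
We have
$\|v\|^2=\max_\omega(2\omega^Tv-\|\omega\|_*^2)
=\max_\omega\min_\lambda(2\omega^Tv-\omega^TQ(\lambda)\omega)$.
The last function is concave in $\omega$ and affine in $\lambda$, and
$\Delta_p$ is compact. Hence the maximum and the minimum can be exchanged.\eop

\subsubsection*{Lemma 3}
Suppose that \eqref{exact} holds and that, for some $L\ge1$, a continuous
weight $O(\cdot)$ satisfies
\begin{equation}\label{sandwich}
L^{-2}\|v\|^2\le|v|^2_{O(\phi)}\le v^TQ(\phi)^{-1}v
\qquad\text{for all }v\text{ and }\phi .
\end{equation}
Then $M$, $N(\phi)=\sum_i\phi_iN_i$ and $O(\cdot)$ certify $h/L$.

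\subsubsection*{Proof}
By compactness of the unit sphere, \eqref{exact} holds with a margin
$\eta|\xi|^2$. The map $(u,Q)\mapsto u^TQ^{-1}u$ is jointly convex for $Q>0$.
Hence
\[
|\Gamma\xi|^2_{O(\phi)}\le(\Gamma\xi)^TQ(\phi)^{-1}\Gamma\xi
\le\sum_{i,j}\phi_i\nu_j|\Gamma_{ij}\xi|^2_{O_i}.
\]
Using also $\dot\tau\le\rho$ and the convexity of $|\cdot|^2$, we obtain
\[
\Psi\le\sum_{i,j,l}\phi_i(t)\nu_j(t)\phi_l(t-\tau)\,\xi^T\Phi_{ijl}\xi
\le h^{-2}\|\Pi\xi\|^2-\eta|\xi|^2 .
\]
Now let $J$ be formed with the delay bound $h'=h/L$. Since $\tau<h'$,
\[
\|\Pi\xi\|^2\le\Big(\int_{t-h'}^t\|\dot\zeta\|\,ds\Big)^2
\le h'L^2\int_{t-h'}^t|\dot\zeta|^2_{O(\phi(s))}ds=h^2J .
\]
The last two displays give \eqref{cert}.\eop

\subsubsection*{Theorem 1}
Some triple $(M,N,O)$ certifies $h$ if and only if \eqref{exact} holds for some
$M>0$, $N_i\ge0$, $O_i>0$. In that case $h$ is certified by the weights
\begin{equation}\label{harm}
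N(\phi)=\sum_{i=1}^p\phi_iN_i,\qquad
O(\phi)=\Big(\sum_{i=1}^p\phi_iO_i^{-1}\Big)^{-1}.
\end{equation}
Condition \eqref{exact} holds if there are matrices $F_{ijl}$ satisfying the
LMIs
\begin{equation}\label{lmi}
\begin{bmatrix}\Phi_{ijl}-\mathrm{Sym}\{F_{ijl}\Pi\}&hF_{ijl}\\
hF_{ijl}^T&-O_r\end{bmatrix}<0\qquad\text{for all }i,j,l,r .
\end{equation}
The converse is true when all $N_i=0$. In particular, for $\rho\ge1$ these LMIs
are feasible if and only if $h$ can be certified.

\subsubsection*{Proof}
By Lemma~2, the weight $O$ in \eqref{harm} satisfies \eqref{sandwich} with
$L=1$. So Lemma~3 proves sufficiency.

For necessity, let $(M,N,O)$ certify $h$, and put $N_i=N(\e_i)$ and
$O_i=O(\e_i)$. Fix $i,j,l$, $\xi$ and $\tau\in(0,h)$. Let $v=\Pi\xi$, let
$\lambda$ attain the minimum in Lemma~2, and put $\omega=Q(\lambda)^{-1}v$.
Split $[t-\tau,t]$ into intervals $I_r$ of lengths $\lambda_r\tau$. Take the
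history that equals $\zeta_\tau$ on $[t-h,t-\tau]$ and has derivative
$O_r^{-1}\omega/\tau$ on $I_r$. It ends at
$\zeta_\tau+Q(\lambda)\omega=\zeta$.

Choose $\nu\equiv\e_j$ and a delay with $\tau(t)=\tau$, $\dot\tau(t)=\rho$.
Choose a continuous $\phi$ with $\phi(t)=\e_i$ and $\phi(t-\tau)=\e_l$ that
equals $\e_r$ on each $I_r$ outside a set of small measure. Then
$\Psi=\xi^T\Phi_{ijl}\xi$. As that measure tends to zero,
\[
J\to\frac1{h\tau}\sum_r\lambda_r\,\omega^TO_r^{-1}\omega
=\frac{\|v\|^2}{h\tau}.
\]
Letting $\tau\to h$ in \eqref{cert} gives
$\xi^T\Phi_{ijl}\xi\le h^{-2}\|v\|^2-\eta|\xi|^2$, which proves \eqref{exact}.

Next, by a Schur complement, \eqref{lmi} says that
\begin{equation}\label{schur}
\xi^T\Phi_{ijl}\xi<2\omega^Tv-h^2\|\omega\|_*^2\qquad(\xi\ne0),
\end{equation}
where now $\omega=F_{ijl}^T\xi$ and $v=\Pi\xi$. The right side is at most
$h^{-2}\|v\|^2$, so \eqref{exact} follows.

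Conversely, let \eqref{exact} hold with all $N_i=0$. Then $\Phi_{ijl}$ is
negative definite on $\ker\Pi$, so
$v^TRv=\max\{\xi^T\Phi_{ijl}\xi:\Pi\xi=v\}$ defines a symmetric matrix $R$. The
choice $\xi=\col(0,-v,0)$ shows that $R\ge0$. By \eqref{exact} and Lemma~2,
$h^2R<O_r$ for all $r$. Choose $\hat R>R$ with $h^2\hat R<O_r$ for all $r$, and
put $F_{ijl}=\Pi^T\hat R$. Since $h^2\hat RO_r^{-1}\hat R\le\hat R$, the right
side of \eqref{schur} is at least $v^T\hat Rv$. This exceeds the left side for
$\xi\ne0$. Finally, if $\rho\ge1$, the terms of $\Phi_{ijl}$ containing $N_i$
and $N_l$ are nonnegative, so we may take all $N_i=0$.\eop

\subsubsection*{Remark 1}
No integral inequality can take the functional \eqref{V} beyond \eqref{exact}.
The harmonic mean is effective because it pairs $\Gamma_{ij}$ only with its own
matrix $O_i$. An affine $O$ creates the products $\Gamma_{ij}^TO_r\Gamma_{ij}$
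for all $r$.

\medskip
We next replace the harmonic mean by a polynomial. This reduces to a scalar
problem.

\subsubsection*{Lemma 4}
Let $\kappa\ge1$, and let $k$ and $L$ be as in one of the following cases:
\begin{enumerate}
\item[(i)] $k=0$ and $L=\sqrt\kappa$;
\item[(ii)] $k=1$ and $L=(1+\sqrt\kappa)/2$;
\item[(iii)] $k\ge0$ and $L=1+\sqrt\kappa/(k+1)$;
\item[(iv)] $k\ge0$ and $L^2=1+3\kappa/((k+1)(k+3))$.
\end{enumerate}
Then there are $a,b\ge0$ with $a+b\kappa\le L^2$ and a polynomial $f$ of degree
at most $k$, positive on $[0,1]$, such that
\begin{equation}\label{scalar}
\theta\le1/f(\theta)\le a\theta+b\qquad(0\le\theta\le1).
\end{equation}

\subsubsection*{Proof}
(i) Take $f=1$, $a=0$ and $b=1$.

(ii) Put $s=(1+\kappa^{-1/2})/2$ and $f=(2s-\theta)/s^2$. Then $f>0$ and
$\theta f\le1$. The convex function $1/f$ lies below its chord, for which
$b=s/2$ and $a+b=s^2\sqrt\kappa$. Thus
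$a+b\kappa=s^2\sqrt\kappa+(\kappa-1)s/2=L^2$.

(iii) Let $T_{k+1}$ be the Chebyshev polynomial. Put
$\beta=1/((k+1)\sqrt\kappa)=\sinh^2s$ with $s>0$, and
$Z=T_{k+1}(1+2\beta)=\cosh(2(k+1)s)$. The function
\[
f(\theta)=\frac{Z-T_{k+1}(1-2\theta)}{(Z+1)(\theta+\beta)}
\]
is a polynomial of degree $k$, because its numerator vanishes at $-\beta$. On
$[0,1]$ we have $(Z-1)/(Z+1)\le(\theta+\beta)f\le1$. So \eqref{scalar} holds
with $b=a\beta$ and
\[
a=\frac{Z+1}{Z-1}=1+\frac1{\sinh^2((k+1)s)}\le1+\frac1{(k+1)^2\beta}=L .
\]
Since $1+\beta\kappa=L$, we get $a+b\kappa\le L^2$.

(iv) Put $K=k+2$, $a=1$, $b=3/(K^2-1)$ and $\theta=\sin^2\vartheta$. The
Fej\'er kernel $q(\theta)=\sin^2(K\vartheta)/(K^2\sin^2\vartheta)$ is a
polynomial of degree $k+1$ with $q(0)=1$. Take $f=(1-q)/\theta$. Then
\eqref{scalar} follows from $0\le q\le b/(\theta+b)$. Where $q\ne0$, the upper
bound is equivalent to
\[
K^2\csc^2(K\vartheta)-\csc^2\vartheta\ge(K^2-1)/3\qquad(0<\vartheta\le\pi/2).
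\]
The left side equals $\sum_{j=1}^{K-1}\csc^2(\vartheta+j\pi/K)$. On
$|\vartheta|<\pi/K$ this sum is even and convex, and its value at $0$ is
$(K^2-1)/3$. For $\pi/K\le\vartheta\le\pi/2$ we have $\sin\vartheta\ge2/K$, so
the left side is at least $3K^2/4$.\eop

\subsubsection*{Theorem 2}
For every plant, filter, $\rho\ge0$ and $\gamma>0$, we have $h_*\le Lh_k$ in
each of the four cases of Lemma~4, with $\kappa=\min\{d,p\}$.

\subsubsection*{Proof}
Let $h$ be certified, and take a solution of \eqref{exact}. There is $G>0$ with
\[
|\omega|_G^2\le\|\omega\|_*^2\le\kappa|\omega|_G^2 .
\]
Indeed, use Lemma~1(a) if $\kappa=d$, and take $G=p^{-1}\sum_rO_r^{-1}$ if
$\kappa=p$. The matrix $X(\phi)=\kappa^{-1}G^{-1/2}Q(\phi)G^{-1/2}$ is affine in
$\phi$ and has spectrum in $(0,1]$. With $f$ from Lemma~4, define
\[
O(\phi)=\kappa^{-1}G^{-1/2}f(X(\phi))G^{-1/2}.
\]
This weight is positive definite and has degree at most $k$. Applying
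\eqref{scalar} to the eigenvalues of $X(\phi)$ gives
\[
Q(\phi)\le O(\phi)^{-1}\le aQ(\phi)+b\kappa G .
\]
The first inequality is the upper bound in \eqref{sandwich}. The second gives
$\omega^TO(\phi)^{-1}\omega\le L^2\|\omega\|_*^2$, and passing to dual norms
gives the lower bound in \eqref{sandwich}. By Lemma~3, $h_k\ge h/L$.\eop

\medskip
To show that these factors are needed, fix $\rho$. Let $L_k(\kappa)$ be the
supremum of $h_*/h_k$ over all plants, filters and $\gamma$ with
$\min\{d,p\}=\kappa$ and $0<h_*<\infty$.

\subsubsection*{Theorem 3}
For every $\rho>0$ and every integer $\kappa\ge2$,
\[
L_0(\kappa)=\sqrt\kappa,\qquad L_1(\kappa)=\frac{1+\sqrt\kappa}2,
\]
and for every $k\ge0$,
\[
\sqrt{1+\frac{\kappa-1}{(k+1)^2}}\le L_k(\kappa)\le
\min\left\{1+\frac{\sqrt\kappa}{k+1},\
\sqrt{1+\frac{3\kappa}{(k+1)(k+3)}}\right\}.
\]
One family of plants with $\kappa$ rules and $2\kappa$ states gives all the
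lower bounds. If a real Hadamard matrix of order $\kappa$ exists, $\kappa$
states suffice.

\subsubsection*{Proof}
The upper bounds are Theorem~2. For the lower bounds put $p=\kappa$ and
identify $\mathbb R^{2p}$ with $\mathbb C^p$. Let $g_1,\dots,g_p$ be the columns
of the Fourier matrix. Their entries have modulus one, and
$\sum_ig_ig_i^*=pI$. If a real Hadamard matrix exists, use its columns and work
in $\mathbb R^p$. For small $\varepsilon\in(0,1)$, let rule $i$ be
\begin{equation}\label{family}
\dot x=-\varepsilon x_i\e_i-\varepsilon^3x
+2\varepsilon\,\e_{i+1}g_i^*(x-x_\tau),
\end{equation}
with indices modulo $p$. The remaining matrices in \eqref{plant} are zero.
Write $v=x-x_\tau$, and let $u$ denote the blended right side of
\eqref{family}.

\emph{Step 1: harmonic weights certify almost one.}
Fix $h<1$, and choose $\mu>0$ with $h^2(1+\mu p)<1$. Use no filter states, and
take
\[
M=\tfrac\varepsilon2I,\qquad N_i=0,\qquad O_i=(\e_i\e_i^*+\mu I)^{-1}.
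\]
Then $\|\omega\|_*^2=\max_r|\omega_r|^2+\mu|\omega|^2$, so $s=g_i^*v$ satisfies
$|s|^2\le(1+\mu p)\|v\|^2$. Put $X=\varepsilon^2x$ and $Y=\varepsilon x_i$.
Apart from the term $-\gamma^2|w|^2$, the left side of \eqref{exact} minus the
right side is
\[
-|Y|^2-|X|^2+2\re(\bar X_{i+1}s)
+|{-Y\e_i}-\varepsilon X+2\varepsilon s\,\e_{i+1}|^2_{O_i}-h^{-2}\|v\|^2 .
\]
Regard $X$, $Y$ and $v$ as independent. At $\varepsilon=0$ this homogeneous
function equals
\[
-\frac{\mu}{1+\mu}|Y|^2-|X-s\,\e_{i+1}|^2+|s|^2-h^{-2}\|v\|^2,
\]
which is negative on the unit sphere. It remains negative there for small
$\varepsilon$. By Theorem~1, $\liminf_{\varepsilon\to0}h_*\ge1$. The same holds
with a filter $\dot x_f=-x_f$, $z_f=0$ of any order, after appending identity
blocks to $M$ and $O_i$.

\emph{Step 2: a necessary inequality.}
Suppose that $(M,N,O)$ certifies $h$ for some filter and some $\gamma$, with
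$\deg O\le k$. Fix $\phi\in\Delta_p$ and an index $l$. In \eqref{cert} take
$w=0$ and the zero history for $x_f$, so that $\dot x_f=0$. Let the history of
$x$ be linear on $[t-\tau,t]$ and constant before. Let the membership equal
$\phi$ at $t$ and at $t-\tau$, and equal $\e_l$ outside a set of small measure.
Take $\dot\tau=\rho$, let that measure tend to zero, and let $\tau\to h$. For
the plant blocks of the matrices, and all $x$ and $v$, this gives
\begin{equation}\label{nec}
2\re(x^*Mu)+|x|^2_{N(\phi)}-(1-\rho)|x-v|^2_{N(\phi)}+|u|^2_{O(\phi)}
\le h^{-2}|v|^2_{O(\e_l)} .
\end{equation}
In the complex case we have averaged the real inequalities at $(x,v)$ and
$(\mathrm ix,\mathrm iv)$. Since $u$ is complex linear in $(x,v)$, this replaces
each matrix by a Hermitian one, with the same positivity and no larger degree.

\emph{Step 3: upper bounds on the weights.}
Put $m_j=2M_{jj}/\varepsilon$ and $S=\diag(m_1,\dots,m_p)$. With $x=\e_j$ and
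$v=0$, inequality \eqref{nec} reads
\[
\rho N_{jj}(\phi)+\varepsilon^2(\phi_j+\varepsilon^2)^2O_{jj}(\phi)
\le\varepsilon^2(\phi_j+\varepsilon^2)m_j .
\]
A positive semidefinite matrix of order $p$ is at most $p$ times its diagonal
part. Therefore, with $\sigma=2p\varepsilon^2/\rho^2$,
\begin{equation}\label{up}
\phi_jO_{jj}(\phi)\le m_j,\qquad N(\phi)\le\rho\sigma S .
\end{equation}
We take $\varepsilon$ so small that $\sigma<1$.

\emph{Step 4: lower bounds on the weights.}
Take $\phi=\e_i$ and $x=\varepsilon^{-2}(g_i^*v)\e_{i+1}$. Then
$u=\varepsilon(g_i^*v)\e_{i+1}$, and the first term of \eqref{nec} is
$m_{i+1}|g_i^*v|^2$. Completing the square in $x$ shows that the two $N$ terms
sum to at least $-\rho^{-1}|v|^2_{N(\phi)}$. Hence
\[
m_{i+1}|g_i^*v|^2\le v^*R_lv\quad\text{for all }v,\qquad
R_l=h^{-2}O(\e_l)+\sigma S .
\]
Equivalently, $g_i^*R_l^{-1}g_i\le1/m_{i+1}$. Sum over $i$ and $l$, and use
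$\sum_ig_ig_i^*=pI$ and $(R_l^{-1})_{jj}\ge1/(R_l)_{jj}$. This gives
\[
\sum_j\sum_l\frac1{(R_l)_{jj}}\le\sum_l\tr R_l^{-1}\le\sum_j\frac1{m_j}.
\]
So there is a $j$ for which the numbers $t_l=O_{jj}(\e_l)/(m_jh^2)$ satisfy
$\sum_l1/(t_l+\sigma)\le1$. In particular $t_l\ge1-\sigma$, and thus
$t_l+\sigma\le t_l/(1-\sigma)$. It follows that $(1-\sigma)\sum_l1/t_l\le1$.

\emph{Step 5: restriction to an edge.}
Choose $l\ne j$ with the largest $t_l$, and put
$f(\theta)=O_{jj}(\theta\e_j+(1-\theta)\e_l)/m_j$. This polynomial has degree at
most $k$ and is positive on $[0,1]$. By \eqref{up}, $\theta f(\theta)\le1$
there. Step~4 gives
\begin{equation}\label{edge}
\frac1{(1-\sigma)h^2}\ge\Omega:=\frac1{f(1)}+\frac{p-1}{f(0)} .
\end{equation}
We have $f(1)\le1$, and $f(0)\le(k+1)^2$ by Lemma~1(b). Thus
$\Omega\ge1+(p-1)/(k+1)^2$, which equals $p$ for $k=0$.

For $k=1$ we have $\theta^2f(1)+\theta(1-\theta)f(0)\le1$ on $[0,1]$. By the
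Cauchy--Schwarz inequality,
\[
\sqrt\Omega\ge\max_{0\le\theta\le1}
\Big(\theta+\sqrt{(p-1)\theta(1-\theta)}\Big)=\frac{1+\sqrt p}2 .
\]
Finally let $\varepsilon\to0$, so that $\sigma\to0$, and compare \eqref{edge}
with Step~1.\eop

\subsubsection*{Remark 2}
Theorem~3 gives $L_k^2-1=\Theta(\kappa/(k+1)^2)$ with absolute constants. It
also gives $0\le L_k-\sqrt\kappa/(k+1)\le1$, so the leading constant is exact
when $k+1=o(\sqrt\kappa)$. For $0<\delta\le1$, the least $k$ with
$L_k\le1+\delta$ satisfies $k+1=\Theta(\sqrt{\kappa/\delta})$.

\subsubsection*{Remark 3}
Theorem~2 changes neither the filter nor $\gamma$, so it also holds after
optimization over filters. Any level that some weights certify at delay $h$ is
certified by affine weights at delay $2h/(1+\sqrt\kappa)$. At a fixed delay
there is no such finite factor for $\gamma$, because the obstruction
\eqref{edge} holds for every filter and every $\gamma$.

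\medskip
One might hope to recover the lost delay by adding terms to \eqref{V}. To test
this, we consider the stability of the plant alone and a much larger class of
functionals. Let $W(\psi,\chi)$ be defined for state histories
$\psi\in H^1[-h,0]$ and continuous membership histories $\chi$ on $[-h,0]$. For
a constant delay $\tau$, call $W$ a \emph{quadratic functional of membership
degree $k$} if the following conditions hold.
\begin{enumerate}
\item[(W1)] $W(\cdot,\chi)$ is a quadratic form, and
$W(\psi,\chi)\ge c_0|\psi(0)|^2$ for a constant $c_0>0$.
\item[(W2)] For all $\psi,\chi,\chi'$, the function
$\theta\mapsto W(\psi,(1-\theta)\chi+\theta\chi')$ is a polynomial of degree at
most $k$ on $[0,1]$.
\item[(W3)] $W(x_t,\phi_t)$ is nonincreasing along the solutions with $w=0$, for
all memberships and all initial histories.
\end{enumerate}
Here $x_t(s)=x(t+s)$ and $\phi_t(s)=\phi(t+s)$ for $s\in[-h,0]$. The functional
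may depend on $\tau$. It may contain cross terms, delay partitions, multiple
integrals and Legendre moments of any order.

Let $n\ge2$ be the order of a real Hadamard matrix, for instance a power of
two. Choose the signs of its columns $g_i$ so that $g_i^T\e_i=1$, and put
$\varepsilon=n^{-2}$. Consider the plant with rules $0,1,\dots,n$ given by
\begin{equation}\label{net}
\dot x=-\varepsilon x+\sum_{i=1}^n\phi_i\,\e_i\big(-x_i+g_i^T(x-x_\tau)\big).
\end{equation}
Rule $0$ is $\dot x=-\varepsilon x$.

\subsubsection*{Theorem 4}
The plant \eqref{net} has the following properties.
\begin{enumerate}
\item[(a)] For every $\rho\ge0$ and $h<\sqrt{n/(n+1)}$, the LMIs \eqref{lmi} are
feasible with $n_f=0$.
\item[(b)] For every constant delay $\tau\ge2$, it has an unbounded solution.
\item[(c)] If a quadratic functional of membership degree $k$ exists on $[-h,0]$
for each constant $\tau<h$, then
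\[
h\le\frac{9(k+1)(k+2)}{\sqrt n}.
\]
\end{enumerate}

\subsubsection*{Proof}
(a) Take $M=I$, $N_i=0$, $O_0=\varepsilon^{-1}I$ and
$O_i=(\varepsilon I+\e_i\e_i^T)^{-1}$ for $i\ge1$. Under rule $i\ge1$ the
velocity is $u=-\varepsilon x+(s-x_i)\e_i$, where $s=g_i^Tv$ and $v=x-x_\tau$.
We have
\[
|u|^2_{O_i}=\max_\omega\big(2\omega^Tu-\varepsilon|\omega|^2-\omega_i^2\big)
\le\varepsilon|x|^2+(s-x_i)^2 .
\]
Since $\|g_i\|_*^2=1+1/n$, it follows that
\[
2x^Tu+|u|^2_{O_i}\le-\varepsilon|x|^2-x_i^2+s^2
\le-\varepsilon|x|^2+(1+1/n)\|v\|^2 .
\]
Under rule $0$ the left side equals $-\varepsilon|x|^2$. So \eqref{exact} holds
with all $N_i=0$, and Theorem~1 gives \eqref{lmi}.

(b) Under rule $1$, the solutions parallel to $\e_1$ obey
$\dot x_1=-\varepsilon x_1-x_1(t-\tau)$. This equation has a characteristic root
with positive real part whenever
$\tau>\arccos(-\varepsilon)/\sqrt{1-\varepsilon^2}$ \citep{Hayes1950}. For
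$\varepsilon\le1/4$ this threshold is below $1.9$.

(c) Conditions (W1) and (W3) make all solutions bounded, so $h\le2$ by (b). Fix
$\tau\in(h/2,h)$ and put
\[
\ell=\frac{2\tau-h}3,\qquad\alpha=\frac{2h-\tau}3,\qquad T=\alpha+\ell .
\]
Then $T+\ell=\tau$ and $T+\alpha=h$. Let $b:\mathbb R\to[0,1]$ be smooth and
supported in $(0,\ell)$, with $\beta=\int b>0$. The function
$q(s)=\beta^{-1}\int_{-\infty}^{s+T}b$ is $0$ for $s\le-T$ and $1$ for
$s\ge-\alpha$. For $a\in\mathbb R^n$ define the histories
\[
U_a(s)=e^{-\varepsilon s}q(s)a,\qquad K_a(s)=e^{-\varepsilon s}a .
\]
Let $\chi_0$ be the constant membership history of rule $0$. By (W1),
$a^TPa=W(U_a,\chi_0)$ defines a matrix $P>0$.

Under rule $0$, the history $U_a$ becomes $e^{-\varepsilon T}K_a$ at time $T$.
Since $e^{\varepsilon T}\le e^{1/2}<2$, condition (W3) gives
$W(K_a,\chi_0)\le4a^TPa$. The triangle inequality for the seminorm
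$W(\cdot,\chi_0)^{1/2}$ then gives
\begin{equation}\label{nine}
W(K_a-U_a,\chi_0)\le9\,a^TPa .
\end{equation}

Now start from the history $K_a-U_a$. Fix $i\ge1$ and $\theta\in[0,1]$, and
apply the memberships $\phi_i=\theta b(t)$, $\phi_0=1-\theta b(t)$. Where
$b(t)\ne0$ we have $t-\tau<-T$, so $x_\tau=e^{\varepsilon(\tau-t)}a$. Also
$x=0$ on $[-\alpha,0]$ and $(g_i-\e_i)^T\e_i=0$. The solution is therefore
\[
x(t)=-\theta\,e^{\varepsilon(\tau-t)}(g_i^Ta)
\Big(\int_{-\infty}^tb\Big)\e_i\qquad(t\ge-\alpha).
\]
Since $T-h=-\alpha$, this formula covers the whole window at time $T$, and
\[
x_T=-\theta\beta e^{\varepsilon\ell}(g_i^Ta)\,U_{\e_i}.
\]
The membership history at time $T$ has the form
$\chi_\theta=(1-\theta)\chi_0+\theta\chi_1$. By (W3) and \eqref{nine},
\[
\theta^2\beta^2(g_i^Ta)^2\,W(U_{\e_i},\chi_\theta)\le9\,a^TPa
\qquad(0\le\theta\le1).
\]
By (W2), $F(\theta)=W(U_{\e_i},\chi_\theta)$ is a polynomial of degree at most
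$k$. It is positive on $[0,1]$, and $F(0)=P_{ii}$. After scaling, apply
Lemma~1(b) first to $\theta F$ and then to $F$. With $C=3(k+1)(k+2)$ this gives
\[
\beta^2(g_i^Ta)^2P_{ii}\le C^2a^TPa\quad\text{for all }a,
\]
that is, $\beta^2g_i^TP^{-1}g_i\le C^2/P_{ii}$. Summing over $i$,
\[
\beta^2n\tr P^{-1}\le C^2\sum_i1/P_{ii}\le C^2\tr P^{-1}.
\]
Hence $\beta\le C/\sqrt n$. Letting $\beta\to\ell$ and then $\tau\to h$ gives
$h/3\le C/\sqrt n$.\eop

\subsubsection*{Remark 4}
By (a) and (b), the LMIs \eqref{lmi} find the true delay margin of \eqref{net}
within an absolute factor. By (c), a quadratic functional that is polynomial in
the memberships needs degree of order at least $n^{1/4}$ to do the same. A rate
bound $|\dot\phi_i|\le r$, as used with fuzzy leading matrices, does not remove
the obstruction. The proof still applies to every $b$ with $|\dot b|\le r$, and
nearly triangular choices give $\min\{h/6,\,rh^2/36\}\le C/\sqrt n$. For fixed
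$r>0$ and $k$, the certified delay again tends to zero as $n\to\infty$.

\section{Examples}

Both examples are analytical and need no LMI solver.

\subsection{Example 1}
In differentiating their functional, \citet{Ma2022} replace $N(\phi(t-\tau))$
and $O(\phi(s))$ by the values at time $t$. Their LMIs therefore pair rule $i$
only with $N_i$ and $O_i$. We show that these LMIs do not imply stability, even
for a constant delay. Take two rules with
\[
A_1=\begin{bmatrix}-1&0\\0&-16\end{bmatrix},\
A_{\tau1}=\begin{bmatrix}0&4\\0&0\end{bmatrix},\
A_2=\begin{bmatrix}-16&0\\0&-1\end{bmatrix},\
A_{\tau2}=\begin{bmatrix}0&0\\4&0\end{bmatrix},
\]
and let the remaining plant matrices be zero. Put $N_1=\diag(1/2,16)$ and
$N_2=\diag(16,1/2)$. In the notation of their Theorem~1, choose
\begin{gather*}
M_{11}=I,\quad\tilde M_{22}=\sigma I,\quad\mathscr A_j=-\sigma I,\quad
\mathscr B_j=0,\quad\mathscr C_j=0,\\
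\tilde N_i=\diag(N_i,\sigma I),\qquad\tilde O_i=\tilde M/\upsilon .
\end{gather*}
For $i=1$, with $u=A_1x+A_{\tau1}x_\tau$, their matrix $\tilde\Theta_{3ij}$ has
the quadratic form
\begin{multline*}
-\tfrac32x_1^2+8x_1x_{\tau,2}-16x_{\tau,2}^2-16x_2^2-\tfrac12x_{\tau,1}^2\\
+\sigma\big(2x_f^T(u-x)-|x_f|^2-|x_{f,\tau}|^2\big)-\gamma^2w^2 .
\end{multline*}
For small $\sigma>0$ this is negative definite in $(\zeta,\zeta_\tau,w)$. The
case $i=2$ is symmetric. The second diagonal block of their LMI is
$-\upsilon\tilde M$. Eliminating it adds a form of size $O(h/\upsilon)$ in the
same variables. The sum $\tilde\Xi_{1i}+\tilde\Xi_{2i}+\tilde\Xi_{3i}$ is
negative semidefinite, and it is negative definite in the two remaining blocks
when $\zeta=\zeta_\tau=0$. So for every $h$ and $\gamma$ the LMIs hold once
$\upsilon$ is large.

Now let $\tau\equiv1/2$, and alternate the two rules on intervals of length one,
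starting with rule~1. Nonnegative histories give nonnegative solutions. If the
history is nonnegative and $x_2(s)\ge e^{-(s+1)}$ on $[-1/2,0]$, then
\[
x_1(t)\ge4\int_0^{1/2}e^{-(t-s)}e^{-(s+1/2)}ds=2e^{-1/2}e^{-t}
\qquad(1/2\le t\le1).
\]
This is the same bound at time one, with the coordinates exchanged and a gain
of $2e^{-1/2}$. Over a period the gain is $4/e>1.4$. For smooth periodic
memberships sufficiently close in $L^1$, the solution from the history
$(0,e^{-(s+1)})$ is still at least $1.4$ times that history after one period.
By positivity and linearity it grows without bound. Thus the accepted plant is
unstable.

\subsection{Example 2}
Table~\ref{tab} evaluates Theorem~3. The two plants used by \citet{Ma2022} have
$\kappa=2$ and $\kappa=3$. Suppose that no information on their memberships is
used. Then no change of weights or of integral inequality in \eqref{V} can raise
the certified delay above $h_1$ by more than $21\%$ and $37\%$, respectively.
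For larger models the possible gain is much greater.

\begin{table}[h]
\centering
\caption{The worst-case ratio $L_k(\kappa)$ for $\rho>0$}\label{tab}
\begin{tabular}{lcccc}
\toprule
weight $O$&$\kappa=2$&$\kappa=3$&$\kappa=16$&$\kappa=64$\\
\midrule
constant&1.414&1.732&4&8\\
affine&1.207&1.366&2.5&4.5\\
quadratic&$[1.05,1.19]$&$[1.10,1.27]$&$[1.63,2.05]$&$[2.82,3.67]$\\
\bottomrule
\end{tabular}
\end{table}

\section{Conclusions}

For arbitrarily varying memberships, the weights \eqref{harm} are optimal in the
fuzzy functional \eqref{V}. They improve the delay certified by affine weights
by a factor of at most $(1+\sqrt\kappa)/2$, and this factor is sharp for
$\rho>0$. For such $\rho$, the worst-case factor for degree $k$ lies within one
of $\sqrt\kappa/(k+1)$. On the plants \eqref{net}, no quadratic functional of
fixed membership degree on the delay window comes within a bounded factor of the
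harmonic weights. We have not determined the exact value of $L_k$ for $k\ge2$,
the sharp constants for $\rho=0$, or whether \eqref{exact} has an equivalent
finite LMI form for $\rho<1$. Criteria that use bounds on the membership values
are outside the scope of these results.

\end{document}
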